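\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Near-Linear Layer and Diameter Theorem for\\ Lattice-Free Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
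\maketitle

\begin{abstract}
Let $P$ be a $d$-dimensional lattice polytope whose only lattice points are
its vertices.  Deza and Onn bounded its graph diameter by $O(d^3)$ by counting
lattice layers one dimension at a time; with the linear flatness theorem their
recursion gives $O(d^2)$.  It is shown here that a sequence of integer
functionals, maximized one after another, isolates a vertex of $P$ after
crossing $O(d\log d)$ layers in total.  The diameter is therefore
$O(d\log d)$, and the cube shows that at most the logarithm can be removed.
For an arbitrary lattice polytope the diameter is $O(\ell d\log d)$ if no
$\ell+2$ of its lattice points are collinear, and $O(d\log d+m^{1/3})$ if no
face of dimension at least two has more than $m$ lattice points in its
relative interior.  The main step has no logarithmic loss: given a lattice
projection of rank $r$ and volume at most $a^r$, some proper face is reached
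at a cost of $O(a)$ layers per dimension removed.  The logarithm comes from
the subspace flatness theorem in a recent preprint of Wang and Xue.  The
published bound of Reis and Rothvoss gives the same statements with
$\log^3d$.
\end{abstract}

\section{Introduction}

An integer functional divides the lattice points of a convex body into
parallel layers.  The number of occupied layers is the directional arithmetic
width \cite{DMO}.  Liu \cite{Liu} recently found its sharp bound for one
branching step in the plane: if the Babai point of a disk--slab lies outside
the inner ellipse, then the functional selected by basis reduction has at most
four occupied layers.  In higher dimension such steps are applied recursively,
and the relevant quantity is the number of layers accumulated over the whole
recursion.

Deza and Onn \cite{DezaOnn} used this accumulated count to bound graph
diameters.  Following them, call a lattice polytope \emph{lattice-free} if its
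only lattice points are its vertices; the word \emph{empty} is also in use.
The class contains all $0/1$-polytopes and all lattice Delaunay polytopes.  A
flatness theorem supplies a functional with few layers, an edge path crosses
these layers to a proper face, and the argument is repeated in that face.
This gave the diameter bound $O(d^3)$.  The flatness constant is now known to
be less than $2d$ \cite{WangXue}, so the same recursion gives $O(d^2)$.  No
better flatness theorem can lower this order, because lattice-free simplices
can have linear lattice width \cite{Kantor,Sebo}.  The cube gives the lower
bound $d$.

The main result, Theorem~\ref{thm:main}, closes this gap up to a logarithm.
For every lattice-free $d$-polytope the recursion can be arranged to cross
$O(d\log d)$ layers in total, and the graph diameter is $O(d\log d)$.  More
generally, the bound is $O(\ell d\log d)$ for every lattice polytope without
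$\ell+2$ collinear lattice points.  Up to a factor $O(\log d)$, the bound
$\ell d$ of Kleinschmidt and Onn \cite{KleinschmidtOnn} for lattice polytopes
in $[0,\ell]^d$ thus holds without any enclosing box.
Theorem~\ref{thm:interior} gives diameter $O(d\log d+m^{1/3})$ when every face
of dimension at least two has at most $m$ lattice points in its relative
interior.  These bounds are optimal apart from the logarithm, the one
involving $\ell$ in the range $\ell\le d$.

The proof removes many dimensions at once.  Subspace flatness provides a
lattice of functionals, of some rank $r$, with many elements of width
$O(r\log d)$.  Maximizing $r$ independent ones in turn would only give the
bound $O(r^2\log d)$.  A pigeonhole argument for the monotone map from
functionals to their maximizers instead finds one functional whose optimal
face is much thinner in almost all of the $r$ directions.  When this step is
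repeated, the costs decrease geometrically and at most half of the directions
are ever discarded.  Integrality finally makes the surviving functionals
constant.  At least $r/2$ dimensions disappear at total cost $O(r\log d)$.

\section{Setting and notation}
\label{sec:setting}

A lattice polytope is the convex hull of finitely many integer points.  Its
diameter $\diam P$ is the diameter of its vertex--edge graph.  After a choice
of lattice coordinates in its affine hull, a $d$-dimensional lattice polytope
is full-dimensional in $\R^d$.  This is assumed for $P$ in all upper bounds,
with $d\ge1$.  A statement about $P$ is applied to a face $F$ by using lattice
coordinates in the affine hull of $F$.  Integer functionals in those
coordinates extend to $\Z^d$, since $\Z^d\cap\lin(F-F)$ is a direct summand.

For a polytope $F$ and a vector $y$, put
\[
 w_F(y)=\max_{x,x'\in F}\ip y{x-x'},\qquad
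 F^y=\Bigl\{x\in F:\ip yx=\max_{x'\in F}\ip y{x'}\Bigr\}.
\]
The function $w_F$ is a seminorm.  It is integer-valued on $\Z^d$ when $F$ is
a lattice polytope.

\begin{definition}
A \emph{chain} in $P$ is a sequence $c_1,\ldots,c_s\in\Z^d$, together with the
faces $F_0=P$ and $F_i=F_{i-1}^{c_i}$.  Let $n_i$ be the number of values of
$c_i$ on $F_{i-1}\cap\Z^d$.  The \emph{layer count}, \emph{width}, and
\emph{drop} of the chain are, respectively,
\[
 \sum_{i=1}^s(n_i-1),\qquad \sum_{i=1}^sw_{F_{i-1}}(c_i),\qquad
 \dim P-\dim F_s.
\]
Let $L(P)$ and $W(P)$ be the least layer count and the least width of a chain
that ends at a vertex.
\end{definition}

The layer count involves only occupied layers, whereas the width involves all
lattice layers that meet the face.  The first never exceeds the second.  Their
connection with edge paths is classical \cite{KleinschmidtOnn,DezaOnn}.

\begin{lemma}[Paths along a chain]
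\label{lem:path}
If a chain has layer count $n$ and last face $G$, then every vertex of $P$ is
joined to a vertex of $G$ by a path with at most $n$ edges.  Hence
$\diam P\le2n+\diam G$, and
\begin{equation}
 \diam P\le2L(P)\le2W(P).
 \label{eq:diam-chain}
\end{equation}
\end{lemma}

\begin{proof}
At a vertex of $F_{i-1}$ outside $F_i$, some edge of $F_{i-1}$ strictly
increases $c_i$.  It is an edge of $P$ and ends at a lattice point.  At most
$n_i-1$ such moves reach $F_i$.
\end{proof}

A \emph{lattice projection of rank $r$} is a linear map $\pi:\R^d\to\R^r$ with
$r\ge1$ and $\pi\Z^d=\Z^r$.  A convex body is \emph{hollow} if its interior
contains no lattice point.  Symmetric always means symmetric about the origin.
Write $G^\circ$ for the polar body, $\omega_r$ for the volume of the Euclidean
unit ball, and $N(G,H)$ for the least number of translates of $H$ that cover
$G$.  Sublattices may have any rank.  The zero lattice has determinant one, and
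zero-dimensional volume is one.  A Euclidean lattice is \emph{stable} if its
determinant is one and every sublattice has determinant at least one.

The following known results are used.  Their sources are given in
Section~\ref{sec:inputs}.

\begin{theorem}[Quoted estimates]
\label{thm:quoted}
There is an absolute constant $C_0\ge2$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $G\subset\R^r$ is a convex body with centroid $g$, and
$D\subset\R^r$ is a symmetric convex body, then
\begin{gather*}
 \vol(G-G)\le4^r\vol G,\qquad
 \vol G\cdot\vol\bigl((G-g)^\circ\bigr)\le\omega_r^2,\\
 \vol D\cdot\vol(D^\circ)\ge C_0^{-r}\omega_r^2.
\end{gather*}
\item For every symmetric convex body $B$ in an $r$-dimensional space there is
an inner product whose unit ball $E$ satisfies
\[
 \max\{N(B,E),\,N(E,B),\,N(B^\circ,E)\}\le C_0^r.
\]
\item Every nonzero Euclidean lattice $M$ has a filtration
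$0=M_0\subset\cdots\subset M_s=M$ by primitive sublattices with the following
property.  If $V_i$ is the orthogonal complement of $\lin M_{i-1}$ in
$\lin M_i$, then the orthogonal projection of $M_i$ to $V_i$ is
$\alpha_i\Gamma_i$, where $\Gamma_i$ is stable and
$0<\alpha_1<\cdots<\alpha_s$.
\item A stable lattice of rank $r$ has Euclidean covering radius at most
$C_0\sqrt r$.
\item Every hollow convex body $G\subset\R^d$ has a lattice projection $\pi$,
of some rank $r$, with $\vol(\pi G)\le(C_0\log(2d))^r$.
\end{enumerate}
\end{theorem}

The first and third inequalities in (a) give
$\vol((G-G)^\circ)\ge(4C_0)^{-r}\omega_r^2/\vol G$.  An inscribed cube shows
that $\omega_r\ge(2/\sqrt r)^r$.  Consequently,
\begin{align}
 \vol\bigl((G-G)^\circ\bigr)&\ge\frac{(C_0r)^{-r}}{\vol G},
 \label{eq:polar-volume}\\
 \vol\bigl((G-G)^\circ\bigr)&\ge(4C_0)^{-r}\vol\bigl((G-g)^\circ\bigr).
 \label{eq:symmetrize}
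\end{align}
All constants below are absolute.

\section{From volume to separated functionals}
\label{sec:separated}

Let $M$ be a lattice of rank $r\ge1$, and let $B$ be a symmetric convex body
in $V=\lin M$.  For a sublattice $\Lambda\subseteq M$ define
\[
 \delta_B(\Lambda)=\frac{\vol(B\cap\lin\Lambda)}{\det\Lambda},
\]
where volume is taken in $\lin\Lambda$.  This ratio does not depend on the
inner product.  Its maximum over $\Lambda$ is attained, because the sections
of $B$ have bounded volume and only finitely many sublattices have determinant
below a given bound.  Call $M$ \emph{dominant for $B$} if
\[
 \delta_B(\Lambda)\le\delta_B(M)
 \qquad\text{for every sublattice $\Lambda\subseteq M$, including $0$.}
\]

The first lemma is a counting form of the reverse Minkowski principle of
\cite{RSD}.  Its deduction from the quoted estimates is included for
completeness.

\begin{lemma}[Counting by sections]
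\label{lem:count}
With $C_1=5C_0^2(1+C_0)$,
\[
 \#(M\cap B)\le C_1^r\max_{\Lambda\subseteq M}\delta_B(\Lambda).
\]
\end{lemma}

\begin{proof}
Take $E$ from Theorem~\ref{thm:quoted}(b), and rescale the inner product so
that $E$ is the ball of radius $\sqrt r$.  Then
$\vol E\le(2\pi e)^{r/2}\le5^r$.  Take the filtration in
Theorem~\ref{thm:quoted}(c).  Let $\Lambda$ be the last $M_i$ with
$\alpha_i\le1$, or $0$ if there is none.

Let $T$ act on each $V_i$ as multiplication by $\min\{1,1/\alpha_i\}$.  This
map preserves every $\lin M_i$, and the projection of $TM_i$ to $V_i$ is
$\min\{\alpha_i,1\}\Gamma_i$.  Hence $\det(TM)=\det\Lambda$.  Rounding a point
successively in $V_s,\ldots,V_1$ and using Theorem~\ref{thm:quoted}(d) bounds
the covering radius of $TM$ by
\[
 \Bigl(\sum_iC_0^2\dim V_i\Bigr)^{1/2}=C_0\sqrt r.
\]
Since $T$ is a contraction, it maps each translate $z+E$ into $Tz+E$.  The
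Voronoi cells of the points of $TM$ in $Tz+E$ lie in $Tz+(1+C_0)E$.  Comparing
volumes gives
\[
 \#(M\cap(z+E))\le\frac{(5(1+C_0))^r}{\det\Lambda}.
\]

The section $E\cap\lin\Lambda$ contains a unit cube.  The ball $E$ is covered
by at most $C_0^r$ translates of $B$, and by the Brunn--Minkowski inequality
the largest of a family of parallel sections of $B$ is the central one.  Thus
\[
 1\le\vol(E\cap\lin\Lambda)\le C_0^r\vol(B\cap\lin\Lambda),
\]
so $1/\det\Lambda\le C_0^r\delta_B(\Lambda)$.  The bound $N(B,E)\le C_0^r$
completes the proof.
\end{proof}

\begin{proposition}[Separated lattice points]
\label{prop:separated}
Put $C_2=4C_1$.  If $M$ is dominant for $B$ and $\lambda\ge1$, there is a set
$X\subseteq M\cap\lambda B$ such that the translates $c+B$, $c\in X$, are
pairwise disjoint and
\[
 \#X\ge(\lambda/C_2)^r.
\]
If $\lambda\ge(2C_2)^r$, then $X$ spans $V$.
\end{proposition}

\begin{proof}
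By averaging, some translate of $(\lambda/2)B$ contains at least
$(\lambda/2)^r\delta_B(M)$ points of $M$.  Subtracting one of these points
from all of them gives
\[
 \#(M\cap\lambda B)\ge(\lambda/2)^r\delta_B(M).
\]
Lemma~\ref{lem:count}, applied to $2B$, and dominance give
\[
 \#(M\cap2B)\le(2C_1)^r\delta_B(M).
\]
Let $X$ be a maximal subset of $M\cap\lambda B$ for which the translates are
disjoint.  Then $M\cap\lambda B\subseteq X+(M\cap2B)$, and the two estimates
give the bound on $\#X$.

If $X$ lies in a linear hyperplane $H$ of $V$, the sets $c+(B\cap H)$ are
disjoint subsets of $(\lambda+1)(B\cap H)$.  Then
$(\lambda/C_2)^r\le\#X\le(2\lambda)^{r-1}$, and so $\lambda<(2C_2)^r$.
\end{proof}

\section{Face contraction}
\label{sec:contraction}

Maximizers depend monotonically on the functional.  If $x\in F^c$ and
$x'\in F^{c'}$, then adding the two optimality inequalities gives
\begin{equation}
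 \ip{c-c'}{x-x'}\ge0.
 \label{eq:monotone}
\end{equation}
The next proposition combines this inequality with a volume count.  It
involves no lattice.  When $\#X$ is about $K^{2r}$, it finds a face on which
the original width bound holds for a body of functionals with about $K^r$
times the original volume.

\begin{proposition}[Contraction of an optimal face]
\label{prop:contraction}
Let $B$ be a symmetric convex body in an $r$-dimensional subspace
$V\subseteq\R^d$.  Let $F\subset\R^d$ be a polytope with $w_F\le t$ on $B$,
where $t>0$.  Let $K\ge1$, and let $X\subseteq K^2B$ be a nonempty finite set
for which the translates $c+B$ are pairwise disjoint.  Then, for some
$c\in X$, the symmetric convex body
\[
 B_c=\{y\in KB:w_{F^c}(y)\le t\}
\]
satisfies
\[
 \vol B_c\ge\frac{\#X}{(C_3K)^r}\vol B,\qquad C_3=240C_0^4.
\]
\end{proposition}

\begin{proof}
Regard the points of $F$ as linear forms on $V$.  Restriction to $V$ preserves
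widths in directions of $V$ and commutes with taking the face $F^c$ for
$c\in V$.  Give $V$ the inner product of Theorem~\ref{thm:quoted}(b), with
unit ball $E$ and norm $|\cdot|$, and use it to identify $V$ with its dual.
It may therefore be assumed that $F\subset V$.  After scaling and translating
$F$, also $t=1$ and $0\in F$.  In particular, $F\subseteq B^\circ$.

For $c\in X$, let $g_c$ be the centroid of the convex body
$G_c=F^c+K^{-1}B^\circ$.  Choose a representation
\[
 g_c=x_c+K^{-1}b_c,\qquad x_c\in F^c,\quad b_c\in B^\circ,
\]
and put
\[
 p_c=c+K^2x_c\in K^2(B+B^\circ).
\]
The set $K^2(B+B^\circ)$ is covered by at most $C_0^{2r}$ translates of
$2K^2E$.  Each of these is covered by at most $(1+4K)^r\le(5K)^r$ translates
of $KE$.  Hence there is $X'\subseteq X$ with
\[
 \#X'\ge\frac{\#X}{(5C_0^2K)^r},\qquad
 |p_c-p_{c'}|\le2K\quad(c,c'\in X').
\]
For such a pair, put $u=c-c'$ and $v=K^2(x_c-x_{c'})$.  By
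\eqref{eq:monotone}, $\ip uv\ge0$.  Therefore
$4K^2\ge|u+v|^2\ge\max\{|u|^2,4\ip uv\}$, which gives
\begin{equation}
 |c-c'|\le2K,\qquad \ip{c-c'}{x_c-x_{c'}}\le1
 \qquad(c,c'\in X').
 \label{eq:cluster}
\end{equation}
The first inequality places $X'$ in a translate of $2KE$, which is covered by
at most $C_0^r$ translates of $2KB$.  Thus there is $X''\subseteq X'$ with
\[
 \#X''\ge\frac{\#X}{(5C_0^3K)^r},\qquad X''-X''\subseteq4KB.
\]
Fix $c\in X''$ and set $Y=X''-c+B$.  Then
\begin{equation}
 Y\subseteq5KB,\qquad \vol Y=\#X''\cdot\vol B.
 \label{eq:Y}
\end{equation}

Let $x\in F^c$ and $c'\in X''$.  Applying \eqref{eq:monotone} to $x$ and
$x_{c'}$, and then using \eqref{eq:cluster}, gives
\[
 \ip{c'-c}{x-x_c}\le\ip{c'-c}{x_{c'}-x_c}\le1.
\]
Since $w_F\le1$ on $B$, it follows that $\ip y{x-x_c}\le2$ for all $y\in Y$.
Every point of $G_c-g_c$ has the form $x-x_c+K^{-1}(b-b_c)$ with $x\in F^c$
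and $b\in B^\circ$.  By \eqref{eq:Y}, its inner product with $y\in Y$ is at
most $2+10$.  Hence
\[
 Y\subseteq12(G_c-g_c)^\circ.
\]
On the other hand, if $\|\cdot\|_B$ is the norm with unit ball $B$, then
\[
 (G_c-G_c)^\circ
 =\{y\in V:w_{F^c}(y)+2K^{-1}\|y\|_B\le1\}\subseteq B_c.
\]
Now \eqref{eq:symmetrize} and \eqref{eq:Y} yield
\[
 \vol B_c\ge(48C_0)^{-r}\vol Y\ge\frac{\#X}{(240C_0^4K)^r}\vol B.
 \qedhere
\]
\end{proof}

\section{Iteration with summable rank loss}
\label{sec:iteration}

A \emph{state} is a quadruple $(F,M,B,t)$ in which $F$ is a face of $P$, $M$
is a nonzero sublattice of $\Z^d$, $B$ is a symmetric convex body in $\lin M$,
and $t>0$, subject to the conditions
\[
 M\text{ is dominant for }B,\qquad w_F\le t\text{ on }B.
\]
Put $A=C_2C_3$.  Contraction may destroy dominance.  It is restored by passing
to a sublattice, and only a small fraction of the rank is lost.

\begin{lemma}[One step]
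\label{lem:step}
Let $(F,M,B,t)$ be a state with $\rk M=r$, and let $R>A$.  There are $c\in M$
and a state $(F^c,M',B',t/R)$ such that
\[
 w_F(c)\le R^4t,\qquad M'\subseteq M,\qquad
 r-\rk M'\le r\,\frac{\log A}{\log R}.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:separated} with $\lambda=R^4$, and then
Proposition~\ref{prop:contraction} with $K=R^2$.  The resulting vector $c$
lies in $M\cap R^4B$, so $w_F(c)\le R^4t$.  The body $\widetilde B=R^{-1}B_c$
satisfies
\[
 \widetilde B\subseteq RB,\qquad
 \vol\widetilde B\ge(R/A)^r\vol B,\qquad
 w_{F^c}\le t/R\text{ on }\widetilde B.
\]
Choose a sublattice $M'\subseteq M$ that maximizes $\delta_{\widetilde B}$,
and let $r'$ be its rank.  Dominance of $M$ for $B$ gives
\[
 R^{r'}\delta_B(M)\ge R^{r'}\delta_B(M')
 \ge\delta_{\widetilde B}(M')\ge\delta_{\widetilde B}(M)
 \ge(R/A)^r\delta_B(M).
\]
Thus $R^{r-r'}\le A^r$.  This is the asserted rank bound, and it shows that
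$r'>0$.  By its choice, $M'$ is dominant for $B'=\widetilde B\cap\lin M'$.
\end{proof}

\begin{proposition}[Removal of half the rank]
\label{prop:half}
If $(P,M,B,t)$ is a state with $\rk M=r$, then $P$ has a chain of width at
most $2A^{72}t$ and drop at least $r/2$.
\end{proposition}

\begin{proof}
Set
\[
 R_0=A^{18},\qquad R_{j+1}=R_j^{9/8}.
\]
Starting from the given state, apply Lemma~\ref{lem:step} with parameters
$R_0,R_1,\ldots$.  This produces states $(F_j,M_j,B_j,t_j)$ and integer
vectors $c_{j+1}$ with
\[
 F_{j+1}=F_j^{c_{j+1}},\qquad t_{j+1}=t_j/R_j,\qquad
 w_{F_j}(c_{j+1})\le u_j:=R_j^4t_j.
\]
The costs decrease geometrically, because
\[
 u_{j+1}=R_j^{9/2}\,\frac{t_j}{R_j}=\frac{u_j}{\sqrt{R_j}}\le\frac{u_j}2.
\]
Every initial part of the chain therefore has width at most $2u_0=2A^{72}t$.
The rank losses are summable:
\[
 r-\rk M_j\le r\sum_{i\ge0}\frac{\log A}{\log R_i}
 =\frac r{18}\sum_{i\ge0}\Bigl(\frac89\Bigr)^i=\frac r2.
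\]

Choose $j$ so large that $u_j<1$ and $R_j^4\ge(2C_2)^r$.  By
Proposition~\ref{prop:separated}, the set $M_j\cap R_j^4B_j$ spans
$\lin M_j$.  For each of its elements $c$, the number $w_{F_j}(c)$ is a
nonnegative integer not exceeding $u_j$, hence zero.  Thus $F_j-F_j$ is
orthogonal to $M_j$, and $\dim F_j\le d-r/2$.
\end{proof}

\section{Near-linear bounds and extremal examples}
\label{sec:main}

It remains to produce an initial state whose parameter $t$ is proportional to
its rank.  A lattice projection of small volume provides one.

\begin{theorem}[Volume-to-layer bound]
\label{thm:volume}
Put $C_4=4eC_0A^{72}$.  If a lattice $d$-polytope $P$ has a lattice projection
$\pi$ of rank $r$ with $\vol(\pi P)\le a^r$, where $a>0$, then $P$ has a chain
with some drop $k\ge1$ and width at most $C_4ak$.  If every face of positive
dimension has such a projection, with the same $a$ and any rank, then
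$W(P)\le C_4ad$.
\end{theorem}

\begin{proof}
Let $U=\{y\in\R^d:w_P(y)\le1\}$, a symmetric convex body.  Since
$w_P(\pi^Ty)=w_{\pi P}(y)$, inequality \eqref{eq:polar-volume} gives
\[
 \delta_U(\pi^T\Z^r)=\vol\bigl((\pi P-\pi P)^\circ\bigr)\ge(C_0ar)^{-r}.
\]
Let $\rho\ge1$ be the least rank for which some sublattice $M\subseteq\Z^d$ of
rank $\rho$ satisfies $\delta_U(M)\ge(C_0a\rho)^{-\rho}$.  Fix such an $M$ and
put
\[
 t=eC_0a\rho,\qquad B=tU\cap\lin M.
\]
Then $\delta_B(M)\ge e^\rho>\delta_B(0)$.  If $\Lambda\subseteq M$ has rank
$s$ with $0<s<\rho$, minimality of $\rho$ gives
\[
 \delta_B(\Lambda)<t^s(C_0as)^{-s}=(e\rho/s)^s\le e^\rho.
\]
A sublattice of rank $\rho$ has the same span as $M$ and no smaller
determinant.  Hence $M$ is dominant for $B$, and $(P,M,B,t)$ is a state.
Proposition~\ref{prop:half} gives a chain with drop $k\ge\rho/2>0$ and width
at most $2A^{72}t\le C_4ak$.

For the second assertion, repeat the construction in the last face until a
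vertex is reached.  The drops add up to $d$.
\end{proof}

For $q>0$, call $P$ \emph{$q$-hollow} if some translate of $q\Z^d$ misses its
interior.

\begin{corollary}[Flatness per dimension]
\label{cor:flatness}
Put $C_5=C_0C_4$.  Every $q$-hollow lattice $d$-polytope has a chain with some
drop $k\ge1$ and width at most $C_5\,qk\log(2d)$.
\end{corollary}

\begin{proof}
Some translate of $q^{-1}P$ is hollow.  By Theorem~\ref{thm:quoted}(e),
Theorem~\ref{thm:volume} applies with $a=C_0q\log(2d)$.
\end{proof}

\begin{theorem}[Near-linear layer and diameter bound]
\label{thm:main}
Let $\ell\ge1$ be an integer, and let $P$ be a lattice $d$-polytope that does
not contain $\ell+2$ collinear lattice points.  Then
\[
 \tfrac12\diam P\le L(P)\le W(P)\le C_5(\ell+1)\,d\log(2d).
\]
In particular, this holds with $\ell=1$ for every lattice-free polytope.
\end{theorem}

\begin{proof}
Let $F$ be a face of positive dimension and $v$ a vertex of $F$.  If $F$
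contained $v+(\ell+1)z$ for a nonzero lattice vector $z$, it would contain the
$\ell+2$ points $v,v+z,\ldots,v+(\ell+1)z$.  Since $v$ is not in the relative
interior of $F$, this face is $(\ell+1)$-hollow.  Apply
Corollary~\ref{cor:flatness} to $P$, then to the last face of the resulting
chain, and continue until a vertex is reached.  The drops add up to $d$, which
gives the bound on $W(P)$.  The other inequalities are \eqref{eq:diam-chain}.
Finally, no three vertices of a polytope are collinear.
\end{proof}

\begin{theorem}[Interior lattice points of faces]
\label{thm:interior}
Let $P$ be a lattice $d$-polytope in which every face of dimension at least
two, including $P$ itself, has at most $m$ lattice points in its relative
interior.  Then, for an absolute constant $C$,
\[
 \diam P\le C\bigl(d\log(2d)+m^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
It may be assumed that $m\ge2$.  For a face of dimension $n\ge3$, put
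$q=\lfloor m^{1/n}\rfloor+1$.  There are $q^n>m$ cosets of $q\Z^n$ in $\Z^n$,
so the face is $q$-hollow.  Apply Corollary~\ref{cor:flatness} in rounds until
a face $G$ of dimension at most two is reached.  A round that starts in
dimension $n$ and has drop $k\le n$ has width at most
\[
 C_5(1+m^{1/n})\,k\log(2n).
\]
Each $n$ occurs at most once.  The rounds with $n\ge\log_2m$ contribute at
most $3C_5d\log(2d)$ in total.  Those with $4\le n<\log_2m$ contribute
$O(m^{1/4}\log^3m)=O(m^{1/3})$, and a round with $n=3$ contributes
$O(m^{1/3})$.

By Lemma~\ref{lem:path}, it remains to show that $\diam G=O(m^{1/3})$.  This
is clear if $\dim G\le1$.  If $G$ is a hollow polygon, one more round of
bounded width reaches an edge or a vertex.  Otherwise $G$ is a polygon with
$i$ interior lattice points, where $1\le i\le m$.  By Scott's inequality
\cite{Scott} it has at most $2i+7$ boundary lattice points, so its area is at
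most $2m+5/2$ by Pick's formula.  A convex lattice polygon of area $S$ has
$O(S^{1/3})$ vertices \cite{Andrews}.
\end{proof}

Standard polytopes supply the lower bounds.

\begin{proposition}[Lower bounds]
\label{prop:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item The lattice-free polytope $P=[0,1]^d$ has $\diam P=L(P)=W(P)=d$.
\item For $1\le\ell\le d$, some lattice $d$-polytope without $\ell+2$
collinear lattice points has diameter at least $\ell d/4$.
\item For $d\ge2$ and $m\ge8$, some polytope satisfying the hypothesis of
Theorem~\ref{thm:interior} has diameter at least
$d-2+\frac12\lfloor m^{1/3}\rfloor$.
\end{enumerate}
\end{proposition}

\begin{proof}
Diameters add under Cartesian products.  Every vertex of the cube is at
distance $d$ from the opposite vertex, so Lemma~\ref{lem:path} gives
$L(P)\ge d$.  The coordinate functionals form a chain of width $d$.  This
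proves (a).

The convex hull of the permutations of $(0,1,\ldots,\ell)$ has dimension
$\ell$ and diameter $\ell(\ell+1)/2$.  Take the product of
$\lfloor d/\ell\rfloor\ge d/(2\ell)$ copies and a unit cube of the remaining
dimension.  All coordinates lie in $[0,\ell]$, so a line contains at most
$\ell+1$ of its lattice points.  This proves (b).

For (c), put $n=\lfloor m^{1/3}\rfloor$.  The polygon
$Q=\conv\{(i,i^2):i=0,\ldots,n\}$ has $n+1$ vertices, diameter at least $n/2$,
and fewer than $n^3$ interior lattice points.  A face of
$Q\times[0,1]^{d-2}$ can have a lattice point in its relative interior only if
its second factor is a vertex.  This product has the required properties.
\end{proof}

\begin{corollary}[Growth exponent]
\label{cor:exponent}
Let $\Delta^*(d)$ and $L^*(d)$ be the largest values of $\diam P$ and $L(P)$
among lattice-free $d$-polytopes.  Both lie between $d$ and $4C_5d\log(2d)$.
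Hence
\[
 \boxed{\Delta^*(d)=d^{1+o(1)},\qquad L^*(d)=d^{1+o(1)}.}
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} for $\ell=1$ with
Proposition~\ref{prop:examples}(a).
\end{proof}

\begin{remark}[One step and the whole chain]
For some lattice-free polytopes, every nonzero integer functional has width of
order at least $d$ \cite{Kantor,Sebo}.  The worst-case width of the entire
recursion is thus within a factor $O(\log d)$ of the worst-case width of its
first step.  Moreover, the chain does not depend on the starting vertex, and
within each stage of Lemma~\ref{lem:path} any improving edges of the current
face may be used.
\end{remark}

\section{Sources of the quoted estimates}
\label{sec:inputs}

Part (a) of Theorem~\ref{thm:quoted} consists of the Rogers--Shephard and
Blaschke--Santal\'o inequalities \cite{Schneider} and the Bourgain--Milman
inequality \cite{BourgainMilman}.  Part (b) is Milman's ellipsoid theorem
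\cite{Milman}; see \cite[Chapter~7]{Pisier}.  Part (c) is the canonical
filtration \cite{Grayson,RSD}.

Regev and Stephens-Davidowitz \cite{RSD} bounded the covering radius of a
stable lattice of rank $r$ by $O(\sqrt r)$ times the slicing constant, which
is bounded by the theorem of Klartag and Lehec \cite{KlartagLehec}.  This is
part (d).  It also follows by applying \cite[Theorem~1.2]{WangXue} to the
Euclidean ball.

Part (e) is the subspace flatness conjecture, which originates with Kannan and
Lov\'asz \cite{KannanLovasz} and was formulated by Dadush \cite{Dadush}.  The
stated form is \cite[Theorem~1.1]{WangXue}, a preprint that also reports a
proof by Song and Zhang.  Earlier bounds had $\log^3(2d)$ \cite{ReisRothvoss}
and $\log^{3/2}(2d)$ \cite{LRR} in place of $\log(2d)$.  Part (e) enters only
through Corollary~\ref{cor:flatness}.  With the published bound of
\cite{ReisRothvoss}, the same proofs give Theorems~\ref{thm:main}
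and~\ref{thm:interior} with $\log^3(2d)$.  Theorem~\ref{thm:volume} and the
boxed conclusion of Corollary~\ref{cor:exponent} therefore rest on published
results alone.

\section{Relation to prior work and limitations}

The closest earlier result is the cubic bound of Deza and Onn \cite{DezaOnn}.
No subquadratic bound for all lattice-free polytopes appears to have been
known.  Naddef \cite{Naddef} proved the sharp bound $d$ for $0/1$-polytopes.
The bound of Kleinschmidt and Onn \cite{KleinschmidtOnn} and its refinements
\cite{DelPiaMichini,DezaPournin} assume bounded coordinates, which a
lattice-free polytope need not have in any lattice basis.  Up to the constant,
their basic step is the case $r=1$ of Theorem~\ref{thm:volume}.

Several ideas are adapted from elsewhere.  Treating a lattice subspace at a
time is the basis of the integer programming algorithms in
\cite{Dadush,ReisRothvoss}, and Milman's ellipsoids were applied to lattice
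enumeration in \cite{DPV}.  Those works bound numbers of lattice points or
subproblems, rather than lengths of edge paths.  The map $c\mapsto c+K^2x_c$
in Proposition~\ref{prop:contraction} is Minty's parametrization of a monotone
operator \cite{Minty}.  That proposition plays the role which the isolation
lemma \cite{KlivansSpielman} plays for bounded coordinates.  The new
ingredients are the contraction estimate itself and its iteration with
summable cost and rank loss.

The results do not decide whether $\Delta^*(d)=O(d)$.  The logarithm in
Theorem~\ref{thm:quoted}(e) is necessary for general hollow bodies
\cite{KannanLovasz,WangXue}, so its removal would need a further idea.  The
constants are very large, and the sharp planar count of \cite{Liu} does not
follow from these bounds.  The functionals are shown to exist; they are not
produced by basis reduction, and no polynomial-time construction is claimed.
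The paths need not be monotone for an objective prescribed in advance.

\end{document}
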